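# How Fast Can the Noise Be Annealed? Tight Bounds for Optimization through Diffusion-Style Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based optimization (SBO) descends a Gaussian smoothing $g(x;t)$ of a nonconvex objective on $\mathbb R^d$ while the noise level $t$ falls from $T$ to $1$. The recent analysis of Yi, Pan, Shi and Qu uses $O(\log T)$ noise levels, and it needs the convex region of $g$ to be larger than the optimality gap. We determine the cost of annealing when that condition fails.

Suppose that $g(\cdot;t)$ is well conditioned within distance $r\sqrt t$ of its minimizer, where $r\lesssim\sqrt d$. We prove a speed limit for the minimizer, with an asymptotically optimal constant and no regularity assumption on the objective. We then show that annealed descent with a schedule fixed in advance needs $\Theta((d/r^2)\log T)$ levels, whereas an adaptive schedule needs only $O((\sqrt d/r)\log T)$ rounds. For $r\gtrsim\sqrt{\log d}$, no algorithm with polynomially many queries uses fewer rounds, even with exact values and derivatives of $g$ at every noise level. Both lower bounds hold when the gap exceeds the convex radius by only a constant factor.

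## 1 Introduction

Objectives in control and learning are often nonconvex and accessible only through simulation. SBO methods such as MPPI handle them by evaluating a large batch of Gaussian perturbations in parallel and averaging with softmax weights. Batches run one after another, so their number determines the parallel running time.

Yi et al. (2026) study SBO as gradient descent on a smoothed objective $g(x;t)$. Their analysis rests on two quantities:

- the *coverage*, which is the radius of a region where $g(\cdot;t)$ is well conditioned;
- the *optimality gap* $\|x_t^*-x^*\|$ between the smoothed and true minimizers.

Their coverage is of order $\sqrt{t\log d}$. Their convergence proof for a geometric schedule needs it to dominate the gap, so that the minimizer barely moves on the scale of its convex region. This leaves a question open:

*If the convex region is present at every noise level but is allowed to move, how fast can the noise be lowered?*

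**Contribution.** We first show that the posterior spread at the minimizer is monotone in $t$ and controls how far the minimizer travels. This gives upper bounds for fixed and adaptive schedules. We then construct objectives that match both bounds. At coverage $\sqrt{t\log d}$, the results are as follows.

| Setting | Cost of annealing from $T$ to $1$ |
|---|---|
| Gap at most a quarter of the coverage (known regime) | $O(\log T)$ levels |
| Larger gap, schedule fixed in advance | $\Theta\big(\frac{d}{\log d}\log T\big)$ levels |
| Larger gap, best algorithm with polynomially many queries | $\Theta\big(\sqrt{d/\log d}\,\log T\big)$ rounds |

The last two rows are the same whether the gap is unrestricted or at most a large constant times the coverage.

## 2 Related Work

**Homotopy optimization.** Hazan et al. (2016), who smooth $f$ itself, obtain a halving schedule by assuming that consecutive minimizers are close. Yi et al. (2026) obtain closeness from their gap bound. Naldi et al. (2026) give conditions under which the same smoothing is convex. Pesme et al. (2025) track smoothed minimizers for log-concave priors under a third-derivative bound. The velocity of a critical point under the heat flow is classical (Lindeberg, 1992), and without a curvature bound a local mode can approximately follow any prescribed curve (Enciso et al., 2019). We show that curvature at the minimizer alone limits its motion.

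**Cooling schedules.** Kalai and Vempala (2006) use about $\sqrt d$ temperatures per halving for convex problems. Štefankovič et al. (2009) prove a nearly quadratic separation between adaptive and nonadaptive temperature schedules for partition functions. Their use of a monotone mean energy is the model for our upper bound. In our setting the annealed parameter is the noise, and the quantity to control is the position of a minimizer.

**Lower bounds with smoothed oracles.** The closest lower bound is by Xun and Price (2026), who show that diffusion *sampling* with approximate scores needs $\widetilde\Omega(\sqrt d)$ queries. Their obstacle is finding an informative noise level. Our bound counts rounds, permits querying polynomially many levels at once, and holds for exact replies.

Our proof borrows the round-by-round revelation of Nemirovski (1994) and the Gaussian-noise argument of adaptive sensing (Arias-Castro et al., 2013; Price and Woodruff, 2013). Hidden Gaussian fields also appear in the sampling lower bounds of Zhou and Suzuki (2026) and Zou and Wang (2026). Our mixtures are bent versions of the funnel of Neal (2003).

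## 3 Problem Formulation and Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$. The temperature is absorbed into $f$, and $e^{-f}$ is integrable. With $\varphi_t$ the density of $\mathcal N(0,tI)$, set
$$p(x;t)=(e^{-f}*\varphi_t)(x),\qquad g(x;t)=-\log p(x;t),\qquad g(\cdot;0)=f.$$
The noise starts at $T\ge e^2$ and ends at a final level that we scale to $1$.

**Roadmap.** Section 4.2 bounds the speed of the minimizer. Sections 4.3 and 4.4 treat fixed and adaptive schedules. All proofs are in the appendices.

### 3.1 Preliminaries: the softmax step and the two algorithm classes

**Softmax step.** Let $Y$ have the posterior density proportional to $e^{-f(y)}\varphi_t(x-y)$. Tweedie's formulas are
$$x-t\nabla g(x;t)=\mathbb EY,\qquad \nabla^2g(x;t)=\frac It-\frac{\operatorname{Cov}(Y)}{t^2}.\tag{1}$$
Thus the softmax update with infinitely many samples is a gradient step of size $t$.

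**Annealed descent.** Given a schedule $T=t_0>\dots>t_M=1$, annealed descent takes any finite number of steps $x\leftarrow x-\eta\nabla g(x;t_m)$ at each level, with step sizes $\eta\in[0,t_m]$.

**General algorithms.** A *measurement* is the exact value of a linear functional of $e^{-f}$. In each *round*, a randomized algorithm chooses a batch of measurements using all earlier replies. One measurement gives $f(x)$ or $g(x;t)$, and $d+1$ give $\nabla g(x;t)$. Higher derivatives and other smoothing kernels are also covered. An iteration of MPPI, CEM, CMA-ES or the DIDA algorithm of Yi et al. is one round, whatever its temperature rule, because it reads only values of $f$.

## 4 Main results

### 4.1 Assumptions

**Assumption 4.1 (Coverage along the path).** There are $c\in(0,1)$, $r>0$ and a continuous path $(x_t^*)_{t\in[1,T]}$ of global minimizers of $g(\cdot;t)$ such that
$$\nabla^2g(x;t)\succeq\frac ctI\quad\text{on}\quad\mathcal R(t):=\{x:\|x-x_t^*\|\le r\sqrt t\}.$$

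The task is to go from a given point of $\mathcal R(T)$ to a point of $\mathcal R(1)$, from which descent converges linearly to $x_1^*$. The landscape described by Yi et al. has this form with $r$ of order $\sqrt{\log d}$. Our hard instances satisfy a stronger condition.

**Definition 4.2 (Regular objective).** The objective $f$ is *regular* if $e^{-f}$ has Gaussian tails and the following holds for all $t\in[0,T]$. The function $g(\cdot;t)$ has a unique global minimizer $x_t^*$, continuous in $t$, and
$$\frac{I}{6(t+1)}\preceq\nabla^2g(x;t)\preceq\frac I{t+1}\qquad\text{whenever }\|x-x_t^*\|\le r\sqrt{t+1}.$$
We write $x^*=x_0^*$.

A regular objective satisfies Assumption 4.1 with $c=1/12$. It also satisfies both standing assumptions of Yi et al., with local condition number $6$, $D_\tau=r$ and a finite tail parameter $\tau$. We do not impose their additional numerical conditions on $D_\tau$ and $\tau$. Our lower bounds therefore limit extensions of their theorem and do not contradict it.

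### 4.2 A Speed Limit for the Minimizer

Throughout, let
$$\nu:=(1-c)\sqrt{\frac d{2c}}.$$

**Theorem 4.3 (Speed limit).** Let $x_t$ be a continuous path of critical points of $g(\cdot;t)$ with $\nabla^2g(x_t;t)\succeq(c/t)I$. Let $m(t)=\mathbb E\|Y-x_t\|^2$, where $Y$ follows the posterior at $(x_t,t)$. Then
$$0\le m(t)\le(1-c)\,d\,t,\qquad m'(t)\ge\frac{2c}{1-c}\,t\,\|\dot x_t\|^2.\tag{2}$$
Consequently, for $s<t$,
$$\|x_t-x_s\|\le\nu\sqrt{t\log(t/s)},\qquad\int_s^t\frac{\|\dot x_u\|}{\sqrt u}\,du\le\nu\big(1+\log(t/s)\big).\tag{3}$$

**Proposition 4.4 (Optimality of the constant).** Fix $c$ and $0<s<t$. As $d\to\infty$, there are objectives with a path of critical points such that $\nabla^2g(x_u;u)\succeq(c-o(1))I/u$ on $[s,t]$ and the integral in (3) is at least $(1-o(1))\,\nu\log(t/s)$.

**Discussion.** Measured in units of $\sqrt t$, the minimizer travels $O(\sqrt d)$ per halving of $t$. It therefore crosses its convex region $O(\sqrt d/r)$ times. A single crossing, however, may take only $r^2/d$ units of $\log t$. An adaptive schedule pays once per crossing, while a fixed schedule must allow for a fast crossing at every level.

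### 4.3 Convergence Analysis with a Fixed Schedule

Define the geometric schedule
$$h=\min\Big\{1,\frac{r^2}{100\nu^2}\Big\},\qquad t_m=\max\{1,Te^{-mh}\},\qquad M=\lceil h^{-1}\log T\rceil.\tag{4}$$
Let $H_t$ denote $\lceil5/c\rceil$ gradient steps of size $t$ on $g(\cdot;t)$. Each gradient may carry an arbitrary error of norm at most $cr/(100\sqrt t)$.

**Theorem 4.5 (Fixed schedules).**

(a) Under Assumption 4.1, applying $H_{t_0},\dots,H_{t_M}$ in order maps $\mathcal R(T)$ into $\mathcal R(1)$.

(b) There is an absolute constant $C_0$ with the following property. Let $C_0\le r\le\sqrt d/C_0$. Suppose a schedule has consecutive levels $t_+>t_-$ with $t_+/t_-\ge1+C_0r^2/d$. Then there is a regular $f$ satisfying
$$\|x_t^*-x^*\|\le16\,r\sqrt t\qquad(1\le t\le T)$$
on which annealed descent from $x_T^*$ always stays at distance at least $7r\sqrt{t_-}$ from both $x^*$ and $x_1^*$.

For fixed $c\le1/12$, the best fixed schedule thus has $\Theta((d/r^2)\log T)$ levels. The best geometric ratio is $1-\Theta(r^2/d)$.

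By comparison, if the gap is at most $r\sqrt t/4$, the triangle inequality shows that halving $t$ suffices. The dimension-free rate is lost somewhere between gap-to-coverage ratios $1/4$ and $16$.

### 4.4 Convergence Analysis with an Adaptive Schedule

**Algorithm Design.** The algorithm tries many levels of (4) in parallel. It jumps to the first one at which the minimizer has visibly moved.

> **Algorithm 1: Look-ahead annealing**
>
> Input: $x\in\mathcal R(T)$. Set $i\leftarrow0$ and $x\leftarrow H_T(x)$. While $i<M$, run one *stage*:
>
> 1. In parallel, compute $y_j=H_{t_j}(x)$ for $i<j\le\min\{M,i+\lfloor1/h\rfloor\}$.
> 2. Let $j$ be the first index with $\|y_j-x\|>r\sqrt{t_j}/4$, or the last index if there is none.
> 3. Set $(i,x)\leftarrow(j,y_j)$.
>
> Return $x$.

**Theorem 4.6 (Adaptive upper bound).** Under Assumption 4.1, Algorithm 1 returns a point of $\mathcal R(1)$ after at most
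$$\frac{10\nu}r(1+\log T)+2\log T+1$$
stages. Each stage has $\lceil5/c\rceil$ rounds of at most $1/h$ gradient evaluations.

Our main result is that no algorithm improves on this number of rounds.

**Theorem 4.7 (Lower bound for all algorithms).** For every $A\ge1$ there is $C_0$ with the following property. Let $C_0\le r\le\sqrt d/C_0$ and $Q\ge1$, with $Qd\log T\le e^{Ar^2}$. There is a distribution on regular objectives, all satisfying $0\in\mathcal R(T)$ and
$$\|x_t^*-x^*\|\le C_0\,r\sqrt t\qquad(1\le t\le T),$$
for which any algorithm that makes at most $Q$ measurements in at most
$$\frac{\sqrt d}{C_0\,r}\log T$$
rounds has probability at most $1/10$ of returning a point within distance $r$ of $x^*$ or $x_1^*$.

To obtain the last row of the table in Section 1, fix $c\le1/12$. Take $r=\sqrt{\log d}$, $\log T\le d$ and $Q=d^B$ for any fixed $B\ge5$. Algorithm 1 fits within this budget, so Theorems 4.6 and 4.7 match up to constants.

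### 4.5 Implications for Diffusion Models

By (1), the softmax step is the ideal denoiser for the density proportional to $e^{-f}$. Our results therefore also describe the search for a mode with a diffusion model. A perfect score and a well-conditioned path of modes can still require about $\sqrt d$ sequential calls per halving of the noise. Choosing the levels in advance squares this cost for annealed descent. These statements concern modes and make no claim about drawing typical samples.

## 5 Conclusion and Future Work

Coverage alone guarantees that annealing converges in polynomially many gradient steps. We determined the optimal number of levels for fixed schedules and the optimal number of rounds for general algorithms.

Our upper bounds count gradient evaluations of $g$, not the samples needed to estimate them. The constants in our lower bounds are large and not optimized. It remains open to find the exact gap-to-coverage ratio at which the dimension-free rate is lost.

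# Appendix

## A Notation

The letter $C$ denotes absolute constants, and $e_1$ is the first basis vector. The norm $\|P\|_{C^2}$ is the largest of the suprema of $|P|$, $\|\nabla P\|$ and $\|\nabla^2P\|_{\rm op}$. In the lower bounds, $C_0$ is chosen last, so both $r$ and $\sqrt d/r$ may be assumed large.

### A.1 Standard Inequalities

We use three published results (Brascamp and Lieb, 1976; Vershynin, 2018).

- **Prékopa.** If $V(x,v)$ is jointly convex on a product of convex sets, then $-\log\int e^{-V(x,v)}dv$ is convex in $x$.
- **Brascamp–Lieb.** A density proportional to $e^{-V}$ on an interval, with $V''\ge a>0$, has variance at most $1/a$.
- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_y-X_z)^2\le\mathbb E(X'_y-X'_z)^2$ for all $y,z$, then $\mathbb E\sup X\le\mathbb E\sup X'$.

## B Landscape Analysis

### B.1 Proof for Theorem 4.3

**Step 1: The monotone quantity.** The path is smooth by the implicit function theorem. Put $W=Y-x_t$. By (1), $\mathbb EW=0$ and $\operatorname{Cov}(W)\preceq(1-c)tI$. Taking the trace gives the first part of (2).

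The $t$-derivative of the logarithm of the posterior weight $e^{-f(y)-\|y-x_t\|^2/2t}$, evaluated at $Y$, is
$$\Psi=\frac{\|W\|^2}{2t^2}+\frac{\langle W,\dot x_t\rangle}t.$$
Hence $\frac d{dt}\mathbb E\,\phi(Y)=\operatorname{Cov}(\phi(Y),\Psi)$ for every polynomial $\phi$. The Gaussian factor justifies differentiating under the integral.

Since $x_t=\mathbb EY$, we get $\dot x_t=\operatorname{Cov}(W,\Psi)$. By Cauchy–Schwarz,
$$\|\dot x_t\|^2\le(1-c)\,t\operatorname{Var}\Psi.$$
Using $\mathbb EW=0$ and $\|W\|^2=2t^2\Psi-2t\langle W,\dot x_t\rangle$,
$$m'(t)=\operatorname{Cov}(\|W\|^2,\Psi)=2t^2\operatorname{Var}\Psi-2t\|\dot x_t\|^2\ge\frac{2c}{1-c}\,t\|\dot x_t\|^2.$$

**Step 2: Integration.** By (2), $\int_s^tu\|\dot x_u\|^2du\le\nu^2t$. Integration by parts also gives
$$\int_s^t\|\dot x_u\|^2du\le\frac{1-c}{2c}\Big(\frac{m(t)}t+\int_s^t\frac{m(u)}{u^2}du\Big)\le\nu^2\big(1+\log(t/s)\big).$$
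Applying Cauchy–Schwarz to each bound, against $\int_s^tdu/u$, proves (3). ∎

### B.2 Proof for Proposition 4.4

Put $a=(1-c)d$ and $\kappa^2=c/(2(1-c))$. Let $\mu$ be the image of $R^a\,dR\,d\omega$ under $(R,\omega)\mapsto(R,\kappa R\omega)$, where $R>0$ and $\omega$ is uniform on $\mathbb S^{d-2}$. We first use this measure on a cone in place of $e^{-f}$.

At $t=1$ and $x=\xi e_1$, the posterior keeps $\omega$ uniform and independent of $R$. The law of $R$ has potential
$$V(R)=-a\log R+\tfrac12(R-\xi)^2+\tfrac12\kappa^2R^2.$$
The map $\xi\mapsto\mathbb ER$ has derivative $\operatorname{Var}R\le1/(1+\kappa^2)$, so it is a contraction. For $\xi=\xi_0:=\sqrt a/\kappa$, the mode of $R$ is $\xi_0$, and
$$\mathbb E(R-\xi_0)^2\le\mathbb E[(R-\xi_0)V'(R)]=1.$$
The fixed point is therefore $\xi=\xi_0+O(1)$. By (1), $\xi e_1$ is a critical point.

At this fixed point, $V'(\xi_0)=O(1)$ and $V''\ge1$. Moreover $V''(\xi_0+y)\to1+2\kappa^2=1/(1-c)$ locally uniformly in $y$. Dominated convergence gives $\operatorname{Var}R\to1-c$. Each transverse variance is $\kappa^2\mathbb ER^2/(d-1)\to1-c$, and the cross-covariances vanish. So the Hessian of $g$ is at least $(c-o(1))I$.

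By homogeneity of $\mu$, the points $x_u=\xi\sqrt u\,e_1$ are critical, with curvature at least $(c-o(1))/u$. They satisfy $\|\dot x_u\|/\sqrt u=\xi/(2u)$, and $\xi_0/2=\nu$.

Finally, take $e^{-f}=(\mathbf 1_{B(0,n)}\mu)*\varphi_{1/n}$. As $n\to\infty$, its smoothing converges to that of $\mu$, with all derivatives, locally uniformly on $\mathbb R^d\times(0,\infty)$. The nondegenerate path on $[s,t]$ persists by the implicit function theorem. ∎

### B.3 A Criterion for Regularity

**Lemma B.1.** Let $r$ be large, let $z\in\mathbb R^d$, and let $P=P_0+P_1$ be positive and smooth. Suppose that:

1. $P_0(x)=\int e^{-\|x-Z\|^2/2\rho}\,\omega(dZ,d\rho)$ for a measure $\omega$ of mass at most $1$ on $\{\rho\ge1\}$, and $\omega\{\|Z-z\|\le r/50,\ \rho\le3\}\ge1-e^{-9r^2}$;
2. $\|P_1\|_{C^2}\le e^{-9r^2}$;
3. $\nabla^2(-\log P_0)\succeq I/5$ on $B(z,2r)$.

Then $\nabla^2(-\log P)\succeq I/6$ on $B(z,2r)$. Moreover $P$ has a unique global maximizer, and it lies in $B(z,r/2)$.

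*Proof.* We have $\|P_0\|_{C^2}\le1$, and $P_0\ge\frac12e^{-2.1r^2}$ on $B(z,2r)$. Since
$$\nabla^2\log P=\frac{\nabla^2P}P-\frac{\nabla P\nabla P^\top}{P^2},$$
adding $P_1$ changes this Hessian by at most $Ce^{-9r^2+6.3r^2}\le1/30$ on that ball.

Next, $P(z)\ge\frac12e^{-r^2/5000}-e^{-9r^2}$. For $\|x-z\|\ge r/2$ we have $P(x)\le e^{-r^2/30}+2e^{-9r^2}$, which is smaller. So the maximum is attained in $B(z,r/2)$, and strong convexity makes it unique. ∎

In both constructions below, $e^{-f}$ is the convolution of $\varphi_1$ with a positive measure that has Gaussian tails. Then (1) gives $\nabla^2g\preceq I/(t+1)$ everywhere. To prove regularity, it suffices to apply Lemma B.1 to a multiple of $x\mapsto p(\sqrt{t+1}\,x;t)$ for each $t\in[0,T]$, with bounded centers $z$. Continuity of $x_t^*$ follows from uniqueness and boundedness.

### B.4 A Funnel That Follows a Prescribed Curve

Set
$$k=\lceil r^2\rceil,\qquad\varepsilon=e^{-12r^2},\qquad U=\log(T+1).$$
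Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$, and identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}$.

**Lemma B.2.** Let $\zeta:[-1,U+1]\to\mathbb R^k$ be a $C^2$ curve with
$$\|\zeta\|+\|\zeta'\|\le\frac{\sqrt d}{2000},\qquad\|\zeta\|+\|\zeta'\|+\|\zeta''\|\le\frac d{2000\,r}.\tag{5}$$
Let $\chi_u:\mathbb R^k\to[0,\infty)$ be jointly measurable and supported in a common ball, with
$$\sup_y\big|\chi_u(y)-e^{-\|y-\zeta(u)\|^2/2}\big|\le\varepsilon.\tag{6}$$
Define $e^{-f}=q*\varphi_1$, where
$$q(x)=\int_{-1}^{U+1}e^{-ud/4}\,\chi_u(e^{-u/2}x')\,\exp\big(-\tfrac12e^{-u}\|x''\|^2\big)\,du.\tag{7}$$
Then $f$ is regular. For $t\in[0,T]$ and $s=t+1$,
$$\|x_t^*-\sqrt s\,\zeta(\log s)\|\le r\sqrt s/2.\tag{8}$$

*Proof.* **Step 1: Smoothing the components.** Put $v=u-\log s$ and $Z(v)=e^{v/2}\zeta(v+\log s)$. Let $\omega$ be the probability density on $\mathbb R$ proportional to $\cosh^{-d/2}(v/2)$. The identity
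$$e^{-ud/4}\Big(\frac{e^u}{s+e^u}\Big)^{d/2}=\big(2\sqrt s\cosh(v/2)\big)^{-d/2}$$
shows that $p(\sqrt s\,x;t)$ is a multiple of
$$P(x)=\int\omega(v)\exp\Big(-\frac{\|x-Z(v)\|^2}{2(1+e^v)}\Big)dv+E(x).$$
The range of integration contains $[-1,1]$, and $E$ comes from the error in (6).

A function bounded by $\varepsilon$ has $C^2$ norm at most $C\varepsilon$ after convolution with a standard Gaussian. The error gains the factor $(e^u/(s+e^u))^{1/2}$ only in the last $d-k$ coordinates. Hence
$$\|E\|_{C^2}\le C\varepsilon\int\omega(v)(1+e^{-v})^{k/2}dv\le C\varepsilon2^k.$$
Here we used $1+e^{-v}\le4\cosh^2(v/2)$, $k\le d/4$, and $\int\cosh^{-a}(v/2)\,dv\asymp a^{-1/2}$ for $a\ge1$.

**Step 2: Only a short window matters.** Let $\delta=20r/\sqrt d\le1/100$. Since $\log\cosh(\delta/2)\ge\delta^2/10$,
$$\omega\{|v|>\delta\}\le C\cosh^{-d/4}(\delta/2)\le Ce^{-10r^2}.$$
Let $P_0$ be the integral over $|v|\le\delta$, and put $P_1=P-P_0$. On this window, (5) gives $\|Z'\|\le\sqrt d/1000$ and $\|Z''\|\le d/(1000r)$. In particular $\|Z(v)-Z(0)\|\le r/50$. Conditions 1 and 2 of Lemma B.1 therefore hold with $z=Z(0)$.

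**Step 3: Joint convexity.** Up to a constant factor, $P_0(x)=\int_{-\delta}^\delta e^{-V(x,v)}dv$, where
$$V=\tfrac d2\log\cosh(v/2)+\tfrac12b(v)\|y\|^2,\qquad b=\frac1{1+e^v},\qquad y=x-Z(v).$$
For $x\in B(z,2r)$ and $|v|\le\delta$, we have $\|y\|\le3r$, $b\in[0.49,0.51]$ and $|b'|,|b''|\le1/4$.

Take a direction $(\dot x,\dot v)$ and put $\dot y=\dot x-\dot vZ'$. The second derivative of $V$ in this direction is
$$b\|\dot y\|^2+2b'\dot v\langle y,\dot y\rangle+\Big(\frac d{8\cosh^2(v/2)}+\frac{b''}2\|y\|^2-b\langle y,Z''\rangle\Big)\dot v^2.$$
The middle term is at least $-0.09\|\dot y\|^2-6.25r^2\dot v^2$. The whole expression is thus at least
$$0.4\|\dot y\|^2+\Big(\frac d9-8r^2-\frac d{500}\Big)\dot v^2\ge0.4\|\dot y\|^2+\frac d{10}\dot v^2\ge\frac15\|\dot x\|^2.$$
The last step uses $\|\dot y\|^2\ge\frac12\|\dot x\|^2-\|Z'\|^2\dot v^2$. Prékopa's theorem, applied to $V-\|x\|^2/10$, gives condition 3. ∎

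## C Convergence Analysis

### C.1 Proof for Theorems 4.5(a) and 4.6

Write $\delta_m(x)=\|x-x_{t_m}^*\|/(r\sqrt{t_m})$.

**Step 1: Two estimates.** On $\mathcal R(t)$, the Jacobian of $x\mapsto x-t\nabla g(x;t)$ lies between $0$ and $(1-c)I$. An inexact step from a point with $\delta_m\le1$ therefore leads to a value at most $(1-c)\delta_m+c/100\le1$. Since $e^{-5}+1/100\le1/50$,
$$\delta_m(x)\le1\ \Longrightarrow\ \delta_m(H_{t_m}(x))\le1/50.\tag{9}$$
By (3) and (4), $\delta_{m+1}(x)\le\sqrt e\,(\delta_m(x)+1/10)$. Hence
$$\delta_m(x)\le1/2\ \Longrightarrow\ \delta_{m+1}(x)\le1.\tag{10}$$
Alternating (9) and (10) proves Theorem 4.5(a).

**Step 2: Correctness of Algorithm 1.** We show that $\delta_i(x)\le1/50$ after every update. This holds initially by (9).

Within a stage, (10) gives $\delta_{i+1}(x)\le1$. Suppose that $\delta_l(x)\le1$ and that index $l$ does not trigger the test in line 2. Then (9) gives $\delta_l(x)\le1/4+1/50$, so $\delta_{l+1}(x)\le1$. By induction, the selected index $j$ has $\delta_j(x)\le1$. Applying (9) restores the invariant.

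**Step 3: Counting stages.** If $j$ triggers the test, then $\delta_j(x)\ge1/4-1/50$. Since $t_j\ge t_i/e$,
$$\int_{t_j}^{t_i}\frac{\|\dot x_u^*\|}{\sqrt u}du\ge\frac{\|x_{t_j}^*-x_{t_i}^*\|}{\sqrt{t_i}}\ge r\Big(\frac{0.23}{\sqrt e}-0.02\Big)\ge\frac r{10}.$$
By (3), there are at most $10\nu(1+\log T)/r$ such stages. Every other stage, except possibly the last, lowers $\log t$ by $h\lfloor1/h\rfloor\ge1/2$. ∎

### C.2 Proof for Theorem 4.5(b)

We make the minimizer move between $t_+$ and $t_-$, and we leave a weak copy of the well at its old position.

**Step 1: Construction.** Let $L=10r$, and let $K=K_0r$ for a large absolute constant $K_0$. Choose $C_0\ge24K_0^2$, so that $w:=12K^2/d\le1$. Define
$$\mu=\int_0^1(1+\theta)^{d/2}e^{-K^2\theta^2/2}\,\mathcal N(L\theta e_1,\theta I)\,d\theta,$$
and let $\mu'$ be its translate by $Le_1$. With $\ell=\sqrt{t_-+1}$, set
$$e^{-f(\ell x)}=\big((\mu+e^{-9r^2}\mu')*\varphi_{1/\ell^2}\big)(x).$$

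Put $s=(t+1)/\ell^2$. Then $t\le t_-$ corresponds to $s\le1$, and $t\ge t_+$ implies $s\ge1+w$. The function $p(\ell x;t)$ is a multiple of
$$G_s(x)=F_s(x)+e^{-9r^2}F_s(x-Le_1),\qquad F_s(x)=\int_0^1\omega_s(\theta)\,e^{-\frac{\|x-L\theta e_1\|^2}{2(s+\theta)}}d\theta.$$
Here $\omega_s$ is the probability density on $[0,1]$ proportional to $e^{-V_s}$, where
$$V_s(\theta)=\frac d2\log\frac{s+\theta}{1+\theta}+\frac{K^2\theta^2}2,\qquad V_s'(\theta)=\frac{d(1-s)}{2(s+\theta)(1+\theta)}+K^2\theta.$$

**Step 2: Concentration of $\omega_s$.** Let $\theta_s$ minimize $V_s$ on $[0,1]$. The formula for $V_s'$ gives $\theta_s=0$ for $s\le1$ and $\theta_s=1$ for $s\ge1+w$. Put $s_0=1-K^2/(16d)\ge1/2$.

*Case 1: $s\ge s_0$.* Here $V_s''\ge K^2-8d(1-s)_+\ge K^2/2$. Moving a further distance $a$ away from $\theta_s$ raises $V_s$ by at least $K^2a^2/4$. Hence $\omega_s\{|\theta-\theta_s|>a\}\le e^{-K^2a^2/4}$.

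*Case 2: $s<s_0$.* Here $V_s'\ge2\beta/(s+\theta)$, where $\beta=K^2/128$. Whenever a potential has derivative at least $\beta/(s+\theta)$, the variable $\theta/s$ is stochastically dominated by the density proportional to $(1+y)^{-\beta}$ on $[0,\infty)$, because the density ratio is nonincreasing. That density has tail $(1+a)^{1-\beta}$ and second moment at most $C/K^4$.

In both cases, for large $K_0$,
$$\omega_s\big\{|\theta-\theta_s|>\min(1,s)/500\big\}\le e^{-L^2}.\tag{11}$$
So $G_s(\sqrt s\,\cdot)$ satisfies conditions 1 and 2 of Lemma B.1, with $P_0=F_s(\sqrt s\,\cdot)$ and $z=L\theta_se_1/\sqrt s$.

**Step 3: Curvature.** Let $\|x-L\theta_se_1\|\le2r\sqrt s$, and put $X=x+Lse_1$. Up to a constant, the posterior of $\theta$ in the mixture $F_s(x)$ has potential
$$\widetilde V(\theta)=V_s(\theta)+\frac{\|X\|^2}{2(s+\theta)}+\frac{L^2\theta}2.$$
Differentiating $F_s$ twice gives, with moments under this posterior,
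$$s\nabla^2(-\log F_s)=\mathbb E\Big[\frac s{s+\theta}\Big]I-s\operatorname{Var}\Big(\frac1{s+\theta}\Big)XX^\top\succeq\Big(\mathbb E\frac s{s+\theta}-\frac{\|X\|^2\operatorname{Var}\theta}{s^3}\Big)I.$$

In Case 1, $\|X\|\le4Ls$, and Brascamp–Lieb gives $\operatorname{Var}\theta\le2/K^2$. The last bracket is at least $1/3-64L^2/K^2$.

In Case 2, $\|X\|\le2L\sqrt s$, so $\widetilde V'\ge(2\beta-2L^2)/(s+\theta)\ge\beta/(s+\theta)$. Thus $\mathbb E(\theta/s)^2\le C/K^4$, and the bracket is at least $1-C/K^2-CL^2/K^4$.

Both bounds exceed $1/5$ for large $K_0$. By Lemma B.1, $f$ is regular and
$$\|x_t^*/\ell-L\theta_se_1\|\le r\sqrt s/2.\tag{12}$$
Since $\theta_s\le\sqrt s$, it follows that $\|x_t^*-x^*\|\le11r\sqrt{t+1}\le16r\sqrt t$ for $t\ge1$.

**Step 4: A barrier.** Put $\bar x=\frac34Le_1$. We claim that
$$\partial_1G_s(\bar x)>0\qquad\text{for all }s\notin(1,1+w).\tag{13}$$
A component centered at $\bar x+ye_1$ contributes its weight times $\frac y{s+\theta}e^{-y^2/2(s+\theta)}$. Components of $\mu$ have $y=L(\theta-\frac34)$. Components of $\mu'$ have $y=L(\theta+\frac14)>0$.

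Suppose first that $s\ge1+w$. By (11), the components of $\mu$ with $\theta\ge1-1/500$ contribute at least $\frac L{20s}e^{-L^2/32}$. All negative contributions total at most $\frac Lse^{-L^2}$ in size. This proves (13) in this case.

Now suppose that $s\le1$.

- For $\theta\le1/8$, the contribution of $\mu'$ exceeds the size of that of $\mu$ by a factor at least $\frac13e^{-9r^2+L^2/9}\ge2$.
- The net contribution of $[0,1/8]$ is therefore at least half of what $\mu'$ contributes on $[1/32,1/16]$. As $\omega_s$ is decreasing, this is at least $\frac L{512}\,\omega_s(1/16)\,e^{-9r^2-2L^2}$.
- The negative contribution of $\theta>1/8$ has size at most $8L\,\omega_s(1/8)$.

Since $V_s'\ge K^2\theta$, we have $\omega_s(1/8)\le e^{-3K^2/512}\omega_s(1/16)$. So (13) holds for large $K_0$.

**Step 5: Descent never crosses the barrier.** By rotational symmetry, gradient steps preserve the axis $\mathbb Re_1$. On that axis, a step of size $\eta\le t$ is a nondecreasing map, because $\nabla^2g\preceq I/t$. By (13), it moves $\ell\bar x$ weakly to the right at every level of the schedule. The ray to the right of $\ell\bar x$ is therefore invariant.

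By uniqueness, $x_T^*$ lies on the axis. It also lies on the ray. Otherwise $\ell\bar x$ would lie between $x_T^*$ and $\ell Le_1$, on a segment where $g(\cdot;T)$ is convex by Lemma B.1. This would give $\partial_1g(\ell\bar x;T)\ge0$, contradicting (13).

Every iterate thus has first coordinate at least $7.5r\ell$. By (12), $x^*$ and $x_1^*$ have norm at most $r\ell/2$. ∎

### C.3 Proof for Theorem 4.7

We route the funnel of Lemma B.2 through random waypoints. Gaussian tails would reveal all of them to an exact oracle, so we cover the tails with a small random field. Each round then reveals at most one new waypoint.

**Step 1: The random curve.** Let $S=2e^{6A+124}$, and let $c_1>0$ be small in terms of $S$. Put
$$J=\Big\lfloor c_1(U-1)\frac{\sqrt d}r\Big\rfloor,\qquad\Delta=\frac{U-1}J,\qquad u_j=U-j\Delta\quad(0\le j\le J).$$
For $C_0\ge4/c_1$, the algorithm has at most $J-1$ rounds.

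Let $w_0=0$, and let $w_1,\dots,w_J$ be independent and uniform on $[-S,S]^k$. Fix a smooth $\psi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Define
$$\zeta(u)=w_{j-1}+\psi\Big(\frac{u_{j-1}-u}\Delta\Big)(w_j-w_{j-1})\qquad\text{on }[u_j,u_{j-1}].$$
Set $\zeta=0$ on $[U,U+1]$ and $\zeta=w_J$ on $[-1,1]$. Then
$$\|\zeta\|\le2Sr,\qquad\|\zeta'\|\le CSc_1\sqrt d,\qquad\|\zeta''\|\le CSc_1^2\,d/r.$$
So (5) holds for small $c_1$ and large $C_0$.

Split each $[u_j,u_{j-1}]$ into $\lceil CSr/\varepsilon\rceil$ equal *cells of depth $j$*, so that $\zeta$ varies by at most $\varepsilon/8$ on each. Treat $[U,U+1]$ and $[-1,1]$ as single cells of depths $0$ and $J+1$. There are $N\le CSrJ/\varepsilon$ cells. Let $\zeta_i$ be the value of $\zeta$ at the midpoint of cell $i$.

**Step 2: The random field.** For $y\in\mathbb R^k$, let
$$\Phi_\infty(y)=\big(e^{-\|y\|^2/2}\,y^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^k}.$$
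Then $\langle\Phi_\infty(y),\Phi_\infty(z)\rangle=e^{-\|y-z\|^2/2}$. In particular, $\Phi_\infty$ is $1$-Lipschitz and takes values of norm $1$.

Let $D=B(0,3Sr)\subset\mathbb R^k$. Let $\Phi$ keep finitely many coordinates of $\Phi_\infty$, enough that the inner product changes by at most $\varepsilon/8$ on $D\times D$. With independent standard Gaussian vectors $\xi_i$, set
$$a_i=\Phi(\zeta_i)+\sigma\xi_i,\qquad\sigma=\frac{\varepsilon}{7200\,NSr\sqrt k}.$$
For $u$ in cell $i$, define
$$\chi_u(y)=\mathbf 1_D(y)\big(\varepsilon/2+\langle a_i,\Phi(y)\rangle\big).$$

Compare $\langle\xi_i,\Phi(y)\rangle$ with a standard linear Gaussian process on $D$. Sudakov–Fernique and symmetry give
$$\mathbb E\sup_{y\in D}|\langle\xi_i,\Phi(y)\rangle|\le1+6Sr\sqrt k\le9Sr\sqrt k.$$
By Markov's inequality and a union bound, the event
$$\mathcal G=\Big\{\sigma\sup_{y\in D}|\langle\xi_i,\Phi(y)\rangle|\le\varepsilon/8\ \text{ for all }i\Big\}$$
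has probability at least $0.99$.

On $\mathcal G$ we have $\chi_u\ge0$. The error in (6) is at most $\varepsilon/2+3\varepsilon/8$ on $D$, and at most $e^{-S^2r^2/2}\le\varepsilon$ off $D$. Hence Lemma B.2 applies.

The hard distribution is the law of $f$ given $\mathcal G$. By (8), $0\in\mathcal R(T)$ and $\|x_t^*-x^*\|\le CSr\sqrt t$ for $t\ge1$.

**Step 3: Measurements are noisy inner products.** We now work without conditioning on $\mathcal G$. Extend the algorithm arbitrarily, within its budgets, to replies that no valid objective produces.

By (7), $q*\varphi_1$ is a known affine function of $a=(a_i)_i$. Every measurement is therefore a known affine function of $a$. By Gram–Schmidt, discarding redundant queries, we may assume that the algorithm asks for $\langle\phi,a\rangle$, where each $\phi=(\phi_i)_i$ is a unit vector orthogonal to all earlier ones.

Condition on the waypoints, the algorithm's random seed and the earlier replies. The next reply then has law
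$$\mathcal N\Big(\sum_i\langle\phi_i,\Phi(\zeta_i)\rangle,\ \sigma^2\Big).\tag{14}$$

Define an *ideal experiment* in which, during round $l$, the sum in (14) runs only over cells of depth at most $l$. By induction on $l$, the queries of round $l$ in this experiment are independent of $(w_j)_{j\ge l}$. In particular, the output is independent of $w_J$.

**Step 4: The two experiments are close.** Fix $1\le l\le J-1$ and a cell $i$ of depth greater than $l$. Then $\zeta_i$ is a fixed convex combination of at most two waypoints with indices at least $l$. One coefficient is at least $1/2$, so the density of $\zeta_i$ is at most $S^{-k}$.

Let $\tilde\zeta_i$ be an independent copy of $\zeta_i$. Bounding the operator norm by the Hilbert–Schmidt norm,
$$\big\|\mathbb E\,\Phi(\zeta_i)\Phi(\zeta_i)^\top\big\|_{\rm op}^2\le\big\|\mathbb E\,\Phi_\infty(\zeta_i)\otimes\Phi_\infty(\zeta_i)\big\|_{\rm HS}^2=\mathbb E\,e^{-\|\zeta_i-\tilde\zeta_i\|^2}\le(2/S)^k.$$
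For any unit vector $\phi$ independent of $(w_j)_{j\ge l}$, Cauchy–Schwarz now gives
$$\mathbb E\Big(\sum_{\operatorname{depth}(i)>l}\langle\phi_i,\Phi(\zeta_i)\rangle\Big)^2\le N(2/S)^{k/2}.$$

Apply the chain rule for relative entropy to the joint laws of the waypoints, the seed and the replies. Expectations are taken in the ideal experiment, where the required independence holds. We obtain
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac{QN}{2\sigma^2}\,(2/S)^{k/2}.$$
Since $J\le d\log T$ and $Qd\log T\le e^{Ar^2}$,
$$\frac{QN}{\sigma^2}\le CS^5r^7\,QJ^3\varepsilon^{-5}\le CS^5e^{(3A+61)r^2},\qquad(2/S)^{k/2}\le e^{-(3A+62)r^2}.$$
For large $C_0$, the relative entropy is at most $10^{-3}$. By Pinsker's inequality, the two experiments are within $0.03$ in total variation.

**Step 5: Conclusion.** Let $\hat x=(\hat x',\hat x'')$ be the output. On $\mathcal G$, (8) shows that success implies
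$$\|\hat x'-w_J\|\le2r\qquad\text{or}\qquad\|\hat x'/\sqrt2-w_J\|\le2r.$$
A ball of radius $2r$ in $\mathbb R^k$ has volume at most $9^k$. In the ideal experiment $w_J$ is independent of $\hat x$, so this event has probability at most $2(9/(2S))^k\le0.01$. In the real experiment it has probability at most $0.04$. Conditioning on $\mathcal G$ raises this to at most $0.04/0.99<1/10$. ∎
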